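# Repairing Predictive Linear-Gaussian Models That Are Valid Only for a Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linear dynamical system (LDS) with scalar observations is a controlled predictive linear-Gaussian model (cPLG) of the same dimension. An estimated cPLG, however, may run for a long time and then predict a negative variance. We ask how close a cPLG that survives for $T$ steps must be to a true LDS. We show that adding one explicit matrix to the covariance update of an $n$-dimensional cPLG makes it valid forever. For $n\le N\le T/3$, this changes the distribution of the first $N$ steps by $O(\sqrt n\,N^2/T^2)$ in total variation, under every policy. With $kn$ state variables, the error falls to $\sqrt n\,O(N/T)^{2k}$. These bounds assume nothing about stability, conditioning, or the size of the parameters. Finally, we prove matching lower bounds for every fixed $k$.

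## 1. Introduction

Predictive linear-Gaussian models (Rudary et al., 2005) and their controlled version, the cPLG (Rudary & Singh, 2006), use the distribution of the next $n$ observations as state. Their parameters can be estimated directly from data, but the estimates need not define a stochastic process. Rudary and Singh met this problem in their experiments, and added $10I$ to the state covariance whenever it ceased to be positive semidefinite. Suppose instead that the update has been run for $T$ steps and has not failed. What has been certified?

Earlier work addresses exact versions of this question. A model that never fails is an LDS, by the positive real lemma (Willems, 1971; see also Rudary, 2009). Lindquist and Picci (1996) showed that a model of fixed dimension can fail arbitrarily late, and Dahlén et al. (1998) showed that loss of positivity can defeat subspace identification. Matching finitely many covariances exactly with a valid model can require a higher dimension than matching them with an invalid one (Byrnes & Lindquist, 1997). Positivity can be restored by Fejér averaging (see Dritschel & Rovnyak, 2009) or by semidefinite programming (Mari et al., 2000). However, a small change in the entries of a nearly singular covariance matrix can be a large change in the distribution. We know of no earlier bound on that change which is independent of the parameters.

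In this work, we give such bounds and show that they are sharp. Over its first $N$ steps, a model that survives for $T$ steps is within order $\sqrt n\,(N/T)^{2k}$ of an LDS of dimension $kn$, and in general no closer. The statement resembles a finite de Finetti theorem (Diaconis & Freedman, 1980): a distribution that can be extended far enough is nearly explained by a latent variable.

## 2. Valid and Invalid cPLGs

An $n$-dimensional cPLG has an initial state $(\mu_0,\Sigma_0)$, a trend $g\in\mathbb R^n$, an action matrix $L$, and noise parameters $C\in\mathbb R^n$ and $\sigma^2$. We require only that $\Sigma_0$ be symmetric. At time $t$ the model predicts $Y_{t+1}\sim\mathcal N(e_1'\mu_t,s_t)$, where $s_t=e_1'\Sigma_te_1$, a prime denotes transposition, and $e_i$ is the $i$th coordinate vector. After action $u_{t+1}$ and observation $y_{t+1}$, the state becomes

$$\mu_{t+1}=G\mu_t+Lu_{t+1}+f_t(y_{t+1}-e_1'\mu_t)/s_t,\tag{1}$$

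$$\Sigma_{t+1}=G\Sigma_tG'+F-f_tf_t'/s_t.\tag{2}$$

Here $G$ has rows $e_2',\dots,e_n',g'$, while $f_t=G\Sigma_te_1+(e_1'C)e_n$ and $F=\sigma^2e_ne_n'+GCe_n'+e_nC'G'$.

**Definition 1.** *A cPLG is $T$-valid if $s_0,\dots,s_{T-1}$ are positive. It is valid if it is $T$-valid for every $T$.*

Since (2) involves no data, $T$-validity can be checked for values of $T$ far beyond the length of the training trajectories.

By an LDS we mean a model

$$X_{t+1}=AX_t+Bu_t+w_t,\qquad Y_t=HX_t+v_t,\tag{3}$$

where $X_1\sim\mathcal N(\hat x,P)$ and the pairs $(w_t,v_t)\sim\mathcal N(0,W)$ are all independent. Its dimension is that of $X_t$. We allow $w_t$ to covary with $v_t$. Appending $v_t$ to the state removes this correlation at the price of one dimension.

The observations of an LDS are the sum of two parts. The first is the *mean response*, obtained by setting $X_1=\hat x$ and the noise to zero. The second is a centered Gaussian process that does not depend on the actions. We write $K_T$ for the covariance of its first $T$ terms. This matrix is linear in $(P,W)$, so it remains defined when $P$ and $W$ are arbitrary symmetric matrices. We then call (3) a *signed* LDS. Two models are *equivalent* if they have the same mean response and the same $K_T$ for all $T$.

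Equations (1) and (2) are the Kalman filter of the signed LDS with $A=G$, $B=L$, $H=e_1'$, $\hat x=\mu_0$, $P=\Sigma_0$, and

$$W=\begin{pmatrix}F&(e_1'C)e_n\\(e_1'C)e_n'&0\end{pmatrix}.$$

We identify the cPLG with this signed LDS. It is $T$-valid exactly when $K_T\succ0$. Conversely, every signed LDS is equivalent to a cPLG of the same dimension. Appendix A.1 verifies both facts.

We measure the difference between two models by $\mathrm{dist}_N$, the supremum over policies of the total variation distance between their distributions of $u_1,y_1,\dots,u_N,y_N$. Policies may be randomized and may depend on the history in any way. Our first result says that checking a model only for as long as it will be used certifies very little.

**Theorem 1.** *For every $N\ge2$ and $\epsilon<1$, there is an $N$-valid one-dimensional cPLG whose distance $\mathrm{dist}_N$ from every LDS of dimension less than $N-1$ exceeds $\epsilon$.*

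The proof is in Appendix A.3. We now turn to the case in which $T$ is a multiple of $N$.

## 3. Repairing the cPLG

**Variance as a Control Cost.** We use the duality between filtering and control. For a symmetric matrix $S$, write $S[x]=x'Sx$. Given a finitely supported real sequence $\phi=(\phi_t)_{t\ge1}$, define

$$\lambda_t=A'\lambda_{t+1}+H'\phi_t,\tag{4}$$

with $\lambda_t=0$ for large $t$. Summation by parts in (3) gives

$$\sum_t\phi_tY_t=\lambda_1'X_1+\sum_t\big(\lambda_{t+1}'(Bu_t+w_t)+\phi_tv_t\big).$$

The variance of this sum, for fixed actions, is therefore

$$J(\phi)=P[\lambda_1]+\sum_{t\ge1}W[\lambda_{t+1},\phi_t].\tag{5}$$

By linearity, $J(\phi)=K_T[\phi]$ in any signed LDS when $\phi$ is supported in $[1,T]$.

A *path* of length $t$ from $x$ to $y$ is a solution of (4) over $t$ steps with $\lambda_1=x$ and $\lambda_{t+1}=y$. Its *cost* is $\sum_{s\le t}W[\lambda_{s+1},\phi_s]$.

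Fix a $T$-valid cPLG, and let $n\le t\le T$. The pair $(G,e_1')$ is observable, so any $x$ and $y$ are joined by a path of length $t$. Nonzero paths from $0$ to $0$ have positive cost, since $K_T\succ0$. Hence the least cost $\ell_t(x,y)$ is attained, and it is a quadratic form that can be computed by linear algebra. Define $U_t[x]=-\ell_t(x,0)$. Padding paths with zeros and using $K_T\succ0$, we find

$$U_n\preceq U_{n+1}\preceq\dots\preceq U_T\preceq P.$$

Any path of length $s$ from $x$ to $y$ can be followed by the best path from $y$ to $0$. Thus

$$\text{cost}\ \ge\ U_t[y]-U_{s+t}[x]\qquad(n\le t\le T-s).\tag{6}$$

**The Repair.** Let $n\le N\le T/3$ and $m=\lfloor T/N\rfloor$. Put $a_j=\sqrt{2/m}\,\sin(\pi j/m)$ and $\tau=\tan^2(\pi/m)$, and define

$$\bar U=\sum_{j=1}^{m-1}a_j^2\,U_{jN},\qquad V=\bar U-U_N,\qquad\Delta=\frac{\tau}{N}V.\tag{7}$$

The weights satisfy $\sum_{j=1}^{m-1}a_j^2=1$ and $\sum_{j=1}^{m-1}a_ja_{j+1}=\cos(\pi/m)$. In particular, $V\succeq0$. These weights are due to Fejér (1916). Tapered weights play a similar role in the spectral gap criterion of Gosset and Mozgunov (2016).

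The next lemma is a version of (6) that can be applied indefinitely.

**Lemma 2.** *For all $x$ and $y$, $\ \ell_N(x,y)+\tau V[x]\ge\bar U[y]-\bar U[x]$.*

*Proof.* Write $\ell_N(x,y)=-U_N[x]+2x'Ey+Z[y]$ and $V_j=U_{jN}-U_N$. For $1\le j\le m-1$, inequality (6) says that

$$V_{j+1}[x]+2x'Ey+(Z-U_{jN})[y]\ge0.$$

Replace $x$ by $a_{j+1}x/\cos(\pi/m)$ and $y$ by $a_jy$, and sum over $j$. Because $V_1=0$ and $a_m=0$, we have $\sum_ja_{j+1}^2V_{j+1}=V$. The result is

$$(1+\tau)V[x]+2x'Ey+(Z-\bar U)[y]\ge0,$$

which rearranges to the claim. □

**Theorem 3.** *Let $n\le N\le T/3$, and take any $T$-valid $n$-dimensional cPLG. Replacing $F$ by $F+\Delta$ in (2) gives a model that is equivalent to a valid $n$-dimensional cPLG and to an $n$-dimensional LDS. It has the same mean response as the original, and its covariance $\widetilde K_N$ and its distance from the original satisfy*

$$K_N\preceq\widetilde K_N\preceq(1+\varepsilon)K_N,\qquad\mathrm{dist}_N\le\sqrt n\,\varepsilon,\tag{8}$$

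*with $\varepsilon=\tan^2(\pi/\lfloor T/N\rfloor)$.*

We give the proof in Appendix A.4. As an example, take $n=8$ and $N=40$, the largest sizes used by Rudary and Singh (2006). Any such model that survives 4000 updates can be repaired with error below 0.003.

The first part of (8) also applies to control. Fix an affine policy and a nonnegative quadratic cost on the first $N$ observations and actions. The expected cost is a nonnegative constant plus a monotone linear function of $K_N$. The repair therefore multiplies it by a factor between $1$ and $1+\varepsilon$, whatever the dimension.

## 4. Trading Dimension for Accuracy

### 4.1. A Repair with More State Variables

The noise added in Theorem 3 is needed only after time $T$, but it is felt at once. Extra state variables can postpone its effect. We use $k-1$ further blocks of $n$ variables to multiply an impulse response by a polynomial of degree $k-1$, which is small at short lags and large at long ones.

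**Theorem 4.** *Let $c_1=3000$, $k\ge1$, and $n\le N\le T/c_1$. For any $T$-valid $n$-dimensional cPLG, there is an LDS of dimension at most $kn$ that has the same mean response and satisfies (8) with $\varepsilon=(c_1N/T)^{2k}$.*

The proof, in Appendix A.5, cuts a long path into overlapping short ones. This follows the pattern of the IMS localization method for Schrödinger operators (Simon, 1983). The new step is a cutoff that respects (4) and whose error involves only the last block of the enlarged state.

### 4.2. Optimality of the Repairs

Both repairs preserve the mean response and retain the original dynamics. The next theorem shows that an LDS free of these restrictions does no better.

**Theorem 5.** *Let $c_2=10^{-7}$, $k\ge1$, and $(2k+2)n\le N\le T$. There is a $T$-valid $n$-dimensional cPLG from which every LDS of dimension $d<(k+1)n$ has distance*

$$\mathrm{dist}_N\ \ge\ \frac1{200}\min\left\{1,\ \sqrt{(k+1)n-d}\,\Big(\frac{c_2N}{kT}\Big)^{2k}\right\}.$$

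The proof is in Appendix A.6. For fixed $k$, with $N\ge(2k+2)n$ and $T\ge c_1N$, Theorems 4 and 5 show that the worst-case distance to the nearest LDS of dimension $kn$ is

$$\Theta\Big(\min\big\{1,\ \sqrt n\,(N/T)^{2k}\big\}\Big).$$

Adding fewer than $n$ further variables does not improve the exponent.

We may instead fix the ratio $T/N\ge2c_1$ and ask for error $\epsilon<1/200$. Then dimension $O(n\log(n/\epsilon))$ always suffices, however large $N$ is. For large $N$, dimension $\Omega\big(n\log(n/\epsilon)/\log\log(n/\epsilon)\big)$ is sometimes necessary. By comparison, Theorem 1 shows that no bound independent of $N$ holds when $T=N$.

## 5. Conclusion

We have determined what is certified by running the cPLG covariance update for a finite time. A model that survives for $T$ steps can be made valid by adding a fixed matrix to its update, with a relative error of order $(N/T)^2$ over the first $N$ steps. Each further block of $n$ state variables gains another factor of $(N/T)^2$. For any fixed number of blocks, both this rate and the factor $\sqrt n$ in total variation are optimal.

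Some questions remain. When $k$ grows, Theorems 4 and 5 differ by a factor of order $k$ inside the power. We have not optimized their constants, and our upper bounds do not cover $N<T<3N$. Our results also compare the repaired model with the estimated one. How much data an estimator needs in order to return a $T$-valid model is a separate question.

## References

Byrnes, C. I., & Lindquist, A. (1997). On the partial stochastic realization problem. *IEEE Transactions on Automatic Control, 42*.

Dahlén, A., Lindquist, A., & Mari, J. (1998). Experimental evidence showing that stochastic subspace identification methods may fail. *Systems & Control Letters, 34*.

Devroye, L., Mehrabian, A., & Reddad, T. (2018). *The total variation distance between high-dimensional Gaussians*. arXiv:1810.08693.

Diaconis, P., & Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability, 8*.

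Dritschel, M. A., & Rovnyak, J. (2009). *The operator Fejér–Riesz theorem*. arXiv:0903.3639.

Fejér, L. (1916). Über trigonometrische Polynome. *Journal für die reine und angewandte Mathematik, 146*.

Gosset, D., & Mozgunov, E. (2016). Local gap threshold for frustration-free spin systems. *Journal of Mathematical Physics, 57*.

Lindquist, A., & Picci, G. (1996). Canonical correlation analysis, approximate covariance extension, and identification of stationary time series. *Automatica, 32*.

Mari, J., Stoica, P., & McKelvey, T. (2000). Vector ARMA estimation: A reliable subspace approach. *IEEE Transactions on Signal Processing, 48*.

Rudary, M. (2009). *On predictive linear Gaussian models*. Doctoral dissertation, University of Michigan.

Rudary, M., & Singh, S. (2006). Predictive linear-Gaussian models of controlled stochastic dynamical systems. *ICML 23*.

Rudary, M., Singh, S., & Wingate, D. (2005). Predictive linear-Gaussian models of stochastic dynamical systems. *UAI 21*.

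Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Annales de l'Institut Henri Poincaré A, 38*.

Willems, J. C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control, 16*.

## A. Appendices

### A.1. The Signed LDS

When $P,W\succ0$, the Kalman filter predicts the variance $s_t=\det K_{t+1}/\det K_t$. Its predicted mean is the mean response plus the linear regression on past residuals determined by $K_{t+1}$. These are identities between rational functions of $(P,W)$. By induction on $t$, they hold for all symmetric $(P,W)$ for which $s_0,\dots,s_{t-1}$ are nonzero. Thus a cPLG is $T$-valid exactly when $K_T\succ0$. In that case, under any policy, its first $T$ observations are the mean response plus an $\mathcal N(0,K_T)$ vector.

Conversely, take an $n$-dimensional LDS with $P,W\succ0$. Let $M$ have rows $H,HA,\dots,HA^{n-1}$, and obtain $g$ from the characteristic polynomial of $A$, so that $GM=MA$. Set $\mu_0=M\hat x$, $L=MB$, and $\Sigma_0=K_n$. Put $Z_t=(Y_{t+1},\dots,Y_{t+n})'$.

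With zero actions, $Y_{t+n+1}-g'Z_t$ is a fixed linear function of the noise at times $t+1,\dots,t+n+1$. It is therefore independent of the history up to $t$, and its variance $\sigma^2$ and its covariance $C$ with $Z_t$ are constant. These are the properties from which Rudary and Singh (2006, Appendix A.1) derive (1) and (2), so the resulting cPLG is equivalent to the LDS. All the covariances involved are linear in $(P,W)$. The equivalence therefore extends to signed LDSs.

### A.2. Three Lemmas

The first lemma is a form of the positive real lemma. We include the classical proof because we make no stability assumption.

**Lemma 6.** *A signed LDS with $J\ge0$ is equivalent to an LDS of no greater dimension. If $(A,H)$ is observable, that LDS is obtained by replacing $P$ by $P-U$ and $W$ by*

$$W^\circ[y,\phi]=W[y,\phi]+U[A'y+H'\phi]-U[y]$$

*for some symmetric $U$, and $W^\circ$ has rank at most one.*

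*Proof.* Restricting (4) to the span of the vectors $(A')^iH'$ changes neither $J$ nor the mean response, so we may assume observability. Let $-U[x]$ be the infimum of the costs of all paths from $x$ to $0$. Since $J\ge0$, we have $U[x]\le P[x]$. For each sufficiently large length the infimum is a quadratic form, and $-U$ is the finite monotone limit of these forms. Hence $U$ is a quadratic form.

Splitting off the first step of a path shows that $W^\circ$ has infimum zero on each fiber of the surjection $(y,\phi)\mapsto A'y+H'\phi$. So $W^\circ\succeq0$, and these infima are attained. The kernel of $W^\circ$ thus meets every fiber, and has codimension at most one. The terms in $U$ telescope in (5), leaving $J$ unchanged. □

**Lemma 7.** *In an LDS, let $J^0(\phi)=J(\phi)-P[\lambda_1]$. Then $0\le J^0\le J$, and the left shift $(\phi_1,\phi_2,\dots)\mapsto(\phi_2,\phi_3,\dots)$ does not increase $J^0$.*

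*Proof.* Every term in (5) is nonnegative, and the shift deletes the first term of the sum. □

**Lemma 8.** *Suppose two models have the same mean response and $K_N\succ0$. If $\widetilde K_N-K_N$ is an average of matrices $S$ of rank at most $n$ with $0\preceq S\preceq\varepsilon K_N$, then (8) holds.*

*Proof.* The matrix inequalities are immediate. By the triangle inequality, $K_N^{-1/2}(\widetilde K_N-K_N)K_N^{-1/2}$ has Frobenius norm at most $\sqrt n\,\varepsilon$. Let $x_i\ge0$ be its eigenvalues. The Kullback–Leibler divergence of $\mathcal N(0,\widetilde K_N)$ from $\mathcal N(0,K_N)$ is

$$\tfrac12\sum_i\big(x_i-\log(1+x_i)\big)\le n\varepsilon^2/4.$$

Pinsker's inequality bounds their total variation distance by $\sqrt n\,\varepsilon$. Under a given policy, the trajectory is the same function of this Gaussian vector and the policy's randomness in both models, so the bound passes to $\mathrm{dist}_N$. □

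### A.3. Proof of Theorem 1

Take $A=H=1$, $B=0$, $\hat x=0$, $P=-a$, and $W=\mathrm{diag}(0,1)$. Then $K_N=I-a\mathbf 1\mathbf 1'$, which is positive definite for $0<a<1/N$. Suppose that, as $a\uparrow1/N$, each of these models is within $\epsilon$ of an LDS of dimension at most $N-2$, with covariance $\widetilde K_N$.

Two univariate Gaussians within total variation $\epsilon<1$ have a variance ratio bounded by some $\kappa$ depending only on $\epsilon$. Hence $K_N/\kappa\preceq\widetilde K_N\preceq\kappa K_N$. In particular, $\widetilde K_N[\mathbf 1]\to0$.

The left shifts of $\mathbf 1$ form a fixed basis of $\mathbb R^N$. By Lemma 7, the positive semidefinite form $\widetilde J^0$ tends to zero on this basis, and thus on $\mathbb R^N$. So $\widetilde K_N$ differs by $o(1)$ from a matrix of rank at most $N-2$. But it has $N-1$ eigenvalues of size at least $1/\kappa$, a contradiction. □

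### A.4. Proof of Theorem 3

The modified model has the same mean response and the form

$$\widetilde J(\phi)=J(\phi)+\frac\tau N\sum_{t\ge2}V[\lambda_t].$$

For $2\le s\le N+1$, apply (6) to the first $s-1$ steps of the path of $\phi$. Since $s-1+(m-1)N\le T$ and $U_T\preceq P$,

$$P[\lambda_1]+\sum_{t<s}W[\lambda_{t+1},\phi_t]\ \ge\ U_{(m-1)N}[\lambda_s]\ \ge\ \bar U[\lambda_s].\tag{9}$$

Divide the rest of the path into blocks of length $N$ and apply Lemma 2 to each. The terms in $\bar U$ telescope, and $\lambda_t$ is eventually zero, so

$$J(\phi)+\tau\sum_{j\ge0}V[\lambda_{s+jN}]\ge0.$$

Averaging over $s$ gives $\widetilde J\ge0$. By Lemma 6, the modified model is equivalent to an $n$-dimensional LDS.

To see that it is valid, suppose $\widetilde J(\phi)=0$ for some $\phi$ whose last nonzero term is $\phi_r$. Then $r>T$, because $\widetilde K_T\succeq K_T\succ0$. The left shifts of $\phi$ span all sequences supported in $[1,r]$. By Lemma 7, the form $\widetilde J^0$ of the LDS vanishes on them. Then $\widetilde K_T$ has rank at most $n<T$, a contradiction.

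Finally, let $\phi$ be supported in $[1,N]$. The part of its path from time $s$ onward costs at least $-U_N[\lambda_s]$. Adding this to (9) gives $V[\lambda_s]\le J(\phi)$. On such sequences, $\widetilde J-J$ is the average of the forms $\tau V[\lambda_s]$ for $2\le s\le N+1$, each of rank at most $n$. Lemma 8 gives (8). □

### A.5. Proof of Theorem 4

If $k>N$, combine a noise-free copy of the model with a shift register whose initial contents are $\mathcal N(0,K_N)$. This LDS has dimension $n+N\le kn$ and zero error. So assume $k\le N$. Put $h=\lfloor T/84\rfloor$, so that $h\ge N$ and $h\ge T/168$.

**A Coarse Repair.** Apply Theorem 3 with $7h$ in place of $N$. This gives a form $D(\phi)=\sum_tD_0[\lambda_{t+1},\phi_t]$, with $D_0\succeq0$, such that

$$J+D\ge0\ \text{ always},\qquad D\le J/12\ \text{ on sequences supported in }[1,7h].\tag{10}$$

Since $\tan^2(\pi/12)<1/12$ and $K_{7h}\succ0$, (10) survives the addition of a small positive semidefinite matrix to $D_0$.

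Let $p_1$ be the vector $(y,\phi)=(0,1)$, and let $p_2\ne0$ be a vector $(y,\phi)$ with $A'y+H'\phi=0$. By such an addition, of rank one, we may arrange that $p_1'(W+D_0)p_2\ne0$. The terms in $U$ in Lemma 6 do not alter this number. Applying that lemma to $J+D$ therefore gives

$$(J+D)(\phi)=\Pi[\lambda_1]+\|\nu\|^2,\qquad\nu_t=\kappa'\lambda_{t+1}+\rho\phi_t,\tag{11}$$

with $\Pi\succeq0$ and $\rho\ne0$.

Put $b=H'/\rho$ and $\Phi=A'-b\kappa'$. Then (4) becomes $\lambda_t=\Phi\lambda_{t+1}+b\nu_t$. The map $\phi\mapsto\nu$ is a bijection of finitely supported sequences that preserves the last nonzero index. Feedback preserves controllability, so $\Omega=\sum_{i<N}\Phi^ibb'(\Phi')^i$ is positive definite. Moreover, $\Omega^{-1}[z]$ is the least value of $\|r\|^2$ subject to $\sum_{i<N}\Phi^ib\,r_i=z$.

**The Enlarged State.** For $0\le j<k$, define

$$\lambda_t^{(j)}=\sum_{i\ge0}\binom ij\Phi^ib\,\nu_{t+i}.$$

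Then $\lambda^{(0)}=\lambda$, and $\lambda_t^{(j)}=\Phi\big(\lambda_{t+1}^{(j)}+\lambda_{t+1}^{(j-1)}\big)$ for $j\ge1$. The stacked vector thus obeys a recursion of the form (4) in dimension $kn$. Extending $P$, $W$, $B$, and $\hat x$ by zeros gives a signed LDS equivalent to the original cPLG.

Let $\beta=(4k/h)^k$, and add $N\beta^2\Omega^{-1}$ to the process noise covariance of the last block. This changes $J$ to $J+Q$, where

$$Q(\phi)=N\beta^2\sum_{t\ge2}\Omega^{-1}\big[\lambda_t^{(k-1)}\big].$$

We will show that $J+Q\ge0$ and that $Q$ is small on $[1,N]$.

**Cutting Off a Path.** Fix $\phi$ and a function $\chi:\mathbb Z\to[0,1]$. Write $\nabla$ for the forward difference. Let $\chi^{[t]}$ be the polynomial of degree less than $k$ that agrees with $\chi$ at $t,\dots,t+k-1$. Define

$$\psi_t=\sum_{i\ge0}\chi^{[t]}(t+i)\,\Phi^ib\,\nu_{t+i},\qquad z_t=(\nabla^k\chi)_{t-1}\,\lambda_t^{(k-1)}.$$

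The polynomial $\chi^{[t+1]}-\chi^{[t]}$ vanishes at $t+1,\dots,t+k-1$ and equals $(\nabla^k\chi)_t$ at $t+k$. For $i\ge1$, its value at $t+i$ is therefore $(\nabla^k\chi)_t\binom{i-1}{k-1}$. It follows that $\psi_t=\Phi(\psi_{t+1}-z_{t+1})+b\chi_t\nu_t$, and hence

$$\psi_s=\sum_{i\ge0}\Phi^ib\,\chi_{s+i}\nu_{s+i}-\sum_{t>s}\Phi^{t-s}z_t.\tag{12}$$

For $t\ge2$, let $r^t$ be the sequence of least norm that is supported in $[t,t+N-1]$ and has $\sum_{i\ge0}\Phi^ib\,r^t_{t+i}=z_t$. Put

$$\hat\nu=\chi\nu-\sum_{t\ge2}r^t,$$

and let $\hat\phi$ and $\hat\lambda$ correspond to $\hat\nu$. At most $N$ of the $r^t$ are nonzero at any time, so

$$\|\hat\nu\|^2\le2\|\chi\nu\|^2+2N\sum_{t\ge2}\Omega^{-1}[z_t].\tag{13}$$

The input $r^t$ produces the state $\Phi^{t-s}z_t$ at times $s\le t$, and the state $0$ at times $s\ge t+N$. Suppose $\chi$ equals a constant $c$ on $[s-N,s+k-1]$. Then $z_t=0$ for $s-N<t\le s$, so (12) gives

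$$\hat\lambda_s=\psi_s=c\lambda_s,\qquad\hat\nu_s=c\nu_s.\tag{14}$$

**Nonnegativity.** Convolve the indicator of $\{t\ge1\}$ with $k$ copies of the uniform distribution on $\{0,\dots,\lfloor h/k\rfloor-1\}$. The result $R$ is nondecreasing, equals $0$ for $t\le0$, and equals $1$ for $t\ge h$. It satisfies $|\nabla^kR|\le(2/\lfloor h/k\rfloor)^k\le\beta$. Define

$$\chi^0_t=1-R(t-5h),\qquad\chi^q_t=R(t-(q+1)h)-R(t-(q+5)h)\quad(q\ge1).$$

Each of these has $|\nabla^k\chi^q|\le\beta$. At any time, at most five of the $\chi^q$ and at most six of the $\nabla^k\chi^q$ are nonzero. Let $\hat\phi^q$ be the sequence constructed above from $\chi^q$.

By (14), $\hat\phi^0$ is supported in $[1,7h]$ and has $\hat\lambda_1=\lambda_1$. For $q\ge1$, the sequence $\hat\phi^q$ is supported in $(qh,(q+7)h]$ and has $\hat\lambda_s=0$ for $s\le qh+1$. Shifting it to $[1,7h]$ changes neither $J$ nor $D$. So (10) gives, for every $q$,

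$$D(\hat\phi^q)\le\tfrac1{12}(J+D)(\hat\phi^q).$$

Also by (14), the $s$th terms of $D(\hat\phi^q)$ and $D(\phi)$ agree when $(q+3)h<s\le(q+4)h$. For $q=0$ they agree whenever $s\le4h$. These ranges cover all $s\ge1$, and all terms are nonnegative. Using (11) and (13), we obtain

$$D(\phi)\le\sum_qD(\hat\phi^q)\le\tfrac1{12}\Big(\Pi[\lambda_1]+10\|\nu\|^2+12\,Q(\phi)\Big)\le(J+D)(\phi)+Q(\phi).$$

Thus $J+Q\ge0$, and Lemma 6 supplies an equivalent LDS of dimension at most $kn$.

**The Error.** Let $\phi$, and hence $\nu$, be supported in $[1,N]$. By (10) and (11), $\|\nu\|^2\le\frac{13}{12}J(\phi)$. The least-norm property of $\Omega^{-1}$ gives

$$\Omega^{-1}\big[\lambda_t^{(k-1)}\big]\le\Big(\frac{N^{k-1}}{(k-1)!}\Big)^2\|\nu\|^2,$$

and the left side vanishes for $t>N$. So $Q$ is an average of $N$ forms of rank at most $n$, each bounded by

$$\frac{13}{12}\Big(\frac{k^k}{(k-1)!}\Big)^2\Big(\frac{4N}h\Big)^{2k}J\ \le\ \Big(\frac{17N}h\Big)^{2k}J\ \le\ \Big(\frac{c_1N}T\Big)^{2k}J.$$

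Here we used $k^k/k!\le e^{k-1}$ and $k\le(3/2)^k$. Lemma 8 completes the proof. □

### A.6. Proof of Theorem 5

We use Theorem 1.1 of Devroye et al. (2018). It states that Gaussians with equal means and positive definite covariances $\Gamma$ and $\Gamma+E$ have total variation distance at least $\frac1{100}\min\{1,\|\Gamma^{-1/2}E\Gamma^{-1/2}\|_F\}$. If $\Gamma+E$ is singular, the distance is 1. For unequal means the bound holds with $\frac1{200}$, since taking the difference of two independent draws removes the means and at most doubles the distance. All actions in this proof are zero.

**The Model.** Put

$$b=\Big\lfloor\frac N{(2k+2)n}\Big\rfloor,\quad M=\Big\lceil\frac Tn\Big\rceil,\quad\omega=\frac b{3M},\quad\rho=2^{-1/b},\quad a=(1+\omega^2)\frac{1-\rho}{1+\rho}.$$

Then $N/(48kT)\le\omega\le1/12$, $\ 1/(2b)\le1-\rho\le1/b$, and $1/4\le ab\le1$.

Interleave $n$ uncorrelated sequences, each with the formal covariance $\delta_{st}-a\rho^{|s-t|}$. This is a signed LDS of dimension $n$. Indeed, $Y_t=v_t+x_t$, where $v_t$ is white noise of variance 1 and $x_{t+n}=\rho x_t+w_t$ is stationary with formal variance $-a$.

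To check $T$-validity, let $R=(\rho^{|s-t|})_{s,t\le M}$. Its inverse is tridiagonal, and

$$(1-\rho^2)R^{-1}[x]=(1-\rho)^2\|x\|^2+\rho\sum_{s<M}(x_{s+1}-x_s)^2+\rho(1-\rho)(x_1^2+x_M^2).$$

Since $1/(1-\rho)\le M$, the Cauchy–Schwarz inequality gives

$$\|x\|^2\le2M^2\Big((1-\rho)x_1^2+\sum_{s<M}(x_{s+1}-x_s)^2\Big).$$

As $\rho\ge1/2$, it follows that $(1-\rho^2)R^{-1}\succeq(1-\rho)^2\big(1+b^2/(4M^2)\big)I$. Therefore $aR\prec I$, and $0\prec K_T\preceq I$.

**Block Sums.** For $j\ge0$, let the $i$th entry of $\xi_j\in\mathbb R^n$ be $b^{-1/2}$ times the sum of terms $jb+1,\dots,(j+1)b$ of the $i$th sequence. The formal covariance of $\xi_j$ and $\xi_{j+h}$ is $\gamma_hI$. For $h\ne0$,

$$\gamma_h=-\beta\,2^{-|h|},\qquad\beta=\frac ab\sum_{s,t=1}^b\rho^{s-t}\in[ab,2ab]\subseteq[\tfrac14,2].$$

Also $\sum_h\gamma_h=1-a(1+\rho)/(1-\rho)=-\omega^2$. Hence

$$S(\theta):=\sum_h\gamma_he^{\mathrm ih\theta}=-\omega^2+2\beta\sum_{h\ge1}2^{-h}(1-\cos h\theta)\le-\omega^2+12\theta^2.$$

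In particular, $S(\theta)\le-\omega^2/2$ for $|\theta|\le\omega/5$.

The vector $(\xi_0,\dots,\xi_{2k+1})$ consists of orthonormal linear functions of the first $N$ observations, so its covariance satisfies $0\prec\Gamma\preceq I$. Let $\Gamma+E$ be its covariance under an LDS of dimension $d$. Then $\|\Gamma^{-1/2}E\Gamma^{-1/2}\|_F\ge\|E\|_F$, and it remains to bound $\|E\|_F$ from below.

**Eliminating the Hidden State.** For $p=(p_0,\dots,p_k)\in\mathbb R^{(k+1)n}$, put $\zeta_t=\sum_jp_j'\xi_{t+j}$ and $p(z)=\sum_jp_jz^j$. Under the LDS, requiring that $\zeta_t$ not involve the state at the start of block $t$ imposes $d$ linear conditions on $p$, the same for every $t$. Let $\mathcal P$ be the solution space, whose dimension is at least $(k+1)n-d$.

Fix a unit vector $p\in\mathcal P$, pad it with zeros, and put $\delta=\|Ep\|$. Under the LDS, $\zeta_t$ is a fixed function of the noise in blocks $t,\dots,t+k$. Its autocovariances $\tilde r_h$ therefore vanish for $|h|>k$ and have a nonnegative Fourier series. Under the cPLG, its formal autocovariances $r_h$ have the Fourier series $S(\theta)\|p(e^{\mathrm i\theta})\|^2$, and

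$$r_h=-\beta\,2^{-|h|}\,p(2)'p(1/2)\qquad(|h|>k).$$

For $|h|\le k+1$, the difference $\tilde r_h-r_h$ is the inner product of $Ep$ with a shift of $p$, so its size is at most $\delta$. Thus $|r_{k+1}|\le\delta$ and $\sum_h|r_h-\tilde r_h|\le(2k+5)\delta$. We conclude that

$$|p(2)'p(1/2)|\le2^{k+3}\delta,\tag{15}$$

$$\|p(e^{\mathrm i\theta})\|^2\le(4k+10)\,\delta/\omega^2\qquad(|\theta|\le\omega/5).\tag{16}$$

**Interpolation.** We show that (15) and (16) cannot both hold for very small $\delta$. Let $z_j=e^{\mathrm ij\omega/(5k)}$ for $1\le j\le k$, and let $w(z)=\prod_j(z-z_j)$. Write $p(z)=p_kw(z)+q(z)$, where $q$ has degree less than $k$ and agrees with $p$ at each $z_j$. We have $|z_i-z_j|\ge|i-j|\omega/(10k)$. For $|z|\le2$, Lagrange's formula and (16) give

$$\|q(z)\|\le\frac{\sqrt{(4k+10)\delta}}\omega\cdot\frac{(60k/\omega)^{k-1}}{(k-1)!}\le\sqrt\delta\,\Big(\frac{200}\omega\Big)^k=:\vartheta.$$

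We claim that $\vartheta\ge800^{-k}$, and we may assume $\vartheta\le1/2$. The mean of $\|p(z)\|^2$ on the unit circle is 1, so $1\le2^k\|p_k\|+\vartheta$. Hence $2^{-k-1}\le\|p_k\|\le1$. Furthermore, $1\le|w(2)|\le3^k$ and $2^{-k}\le|w(1/2)|\le(3/2)^k$. Therefore

$$|p(2)'p(1/2)|\ge2^{-3k-2}-3^{k+1}\vartheta.$$

Since $\delta\le\vartheta$, comparison with (15) gives $\vartheta\ge2^{-3k-2}/(3^{k+1}+2^{k+3})\ge800^{-k}$, as claimed.

Every unit vector $p\in\mathcal P$ thus satisfies

$$\|Ep\|\ge\Big(\frac\omega{160000}\Big)^{2k}\ge\Big(\frac{c_2N}{kT}\Big)^{2k}.$$

Summing squares over an orthonormal basis of $\mathcal P$ gives $\|E\|_F\ge\sqrt{(k+1)n-d}\,\big(c_2N/(kT)\big)^{2k}$, which proves the theorem. □
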